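# Geometric Rounding on a Hierarchy: Optimal Termwise Ratios for Nested Groups of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric rounding has two termwise guarantees. It sends all of $r$ fractional assignment vectors to a given player with probability at least $1/r$ times that player's smallest share. It sends at least one of them there with probability at most $H_r$ times the largest share. We ask what remains of these guarantees when the players are the leaves of a tree and the bounds must hold for the group of players below every node.

For trees of depth $d$ and unrestricted width, the best possible ratios are exactly $rd$ and $r-(r-H_r)/d$. For the worst tree with $n$ leaves, the first ratio is $\Theta(r\log(2n/r))$ when $2\le r\le n$, and the second is $2^{\Theta(\sqrt{\log n})}$ when $r=n$.

We apply these results to winner determination with bids that ask for at most $r$ items to be placed inside a group. At depth $d$ this problem has a randomized $rd$-approximation. Under the Unique Games Conjecture this ratio is optimal up to a factor $1+O(1/r)$, and exactly optimal when $d=1$.

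## 1. Introduction

The LP relaxation of an allocation problem gives each item a probability vector over the players. A dependent rounding turns all these vectors into players with one shared source of randomness. Kleinberg and Tardos [10] gave such a scheme for metric labeling, and Ge, Ye and Zhang [8] introduced the geometric rounding for hub allocation.

Our starting point is the analysis in [1], which controls the geometric rounding one term of the objective at a time. A term that rewards giving a bundle of $r$ items to a player loses at most a factor $r$. A term that charges for opening a hub to any of $r$ cities loses at most $H_r=1+\frac12+\dots+\frac1r$. We call these factors the *bundle ratio* and the *opening ratio*.

Both kinds of terms name a single player, but players often come in nested groups. Hubs lie in regions, machines lie in racks, and strings share prefixes. Can one rounding keep both guarantees for all the groups at once?

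The two obvious attempts fail with two levels already.

* Suppose we round directly to players. Let two vectors each give mass $\varepsilon$ to a group, and let their supports be disjoint. They are rounded independently, so both enter the group with probability $\varepsilon^2$.
* Suppose we round first to a group and then within it. Let two vectors each give mass $\varepsilon$ to a player, and masses $\varepsilon$ and $1$ to that player's group. Both reach the player with probability $\varepsilon^2$.

We show that the conflict is unavoidable. In the worst case, nothing is better than choosing at random which level to serve. Our results, for $r\ge2$, are the following.

1. For hierarchies of depth $d$ and unrestricted width, we find the exact trade-off between the ratios at different levels. The best uniform bundle ratio is $rd$. The best uniform opening ratio is $r-(r-H_r)/d$, so a second level turns the logarithmic guarantee into a linear one.

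2. For the worst hierarchy on $n$ players, the best bundle ratio is $\Theta(\rho\log(2n/\rho))$, where $\rho=\min\{r,n\}$. The best opening ratio is at most $2^{O(\sqrt{\log n})}\log r$, by a scheme that need not preserve marginals. It is at least $2^{\Omega(\sqrt{\log n})}$ once $r\ge2^{\sqrt{\log n}}$.

3. The associated winner determination problem (WDP) has LP integrality gap $rd$. Under the Unique Games Conjecture (UGC), it is NP-hard to approximate within $rd/(1+O(1/r))$, and within any constant below $r$.

Rounding with shared randomness is also studied as correlated sampling. Bavarian et al. [4] determined the best worst-case probability that two samples agree. Angel and Spinka [3] couple many distributions at once, and the Poisson matching lemma of Li and Anantharam [12] is a termwise bound for two. Daliri, Musco and Suresh [6] apply such couplings to text generation. These results concern agreement on a single outcome. We know of no earlier work on the best termwise ratios for nested groups.

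When $d=1$, our WDP is welfare maximization with rank-$r$ hypergraph valuations, for which Abraham et al. [2] gave an $r$-approximation. The strongest hardness we know of for large $r$ comes from set packing and is $\Omega(r)$ [11]. That route cannot reach $r$, since weighted set packing has a $(\frac14+o(1))r$-approximation [15].

We borrow several tools. Random subtrees were used for the group Steiner integrality gap by Halperin et al. [9]. Bounding selection probabilities by a hitting probability is the easy direction of Border's theorem [5]. Lemma 6 adapts Lyons's capacity bound [13]. Section 4 uses the second-moment analysis of tree percolation familiar from [7, 13].

Section 2 treats fixed depth. Section 3 studies bundles and the WDP, and Section 4 studies the opening ratio. Section 5 lists open questions. Throughout, $\log$ has base 2 and $z_+=\max\{z,0\}$.

## 2. The geometric rounding and hierarchies of fixed depth

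Let $\Delta_n$ be the simplex of probability vectors on the players $[n]$. A *hierarchy* is a rooted tree whose leaves are the players. We identify a node $T$ with the *group* of players below it and write $x(T)=\sum_{s\in T}x(s)$. The root has level 0. The hierarchy has *depth $d$* if every leaf has level $d$.

A *scheme* is a random map $F:\Delta_n\to[n]$. Its law may depend on the hierarchy and on $r$. It is *unbiased* if $P(F(x)=s)=x(s)$ for all $x$ and $s$. It has *bundle ratio $\alpha$* at $T$ if, for all $x_1,\dots,x_r\in\Delta_n$,

$$P\big(F(x_i)\in T\text{ for all }i\big)\ \ge\ \frac1\alpha\min_i x_i(T).$$

It has *opening ratio $\beta$* at $T$ if, for all such points,

$$P\big(F(x_i)\in T\text{ for some }i\big)\ \le\ \beta\max_i x_i(T).$$

None of our lower bounds assumes that the scheme is unbiased.

The geometric rounding algorithm (GRA) draws independent unit exponentials $a_1,\dots,a_n$ and sends $x$ to the player minimizing $a_s/x(s)$. It is unbiased.

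**Lemma 1** [1]**.** *At every single player, the GRA has bundle ratio $r$ and opening ratio $H_r$.*

Theorem 8 of [1] is stated with $\ln r$, but its proof gives $H_r$. We include a short derivation of this form.

*Proof.* Given $a_s=z$, the point $x$ goes to $s$ with probability $e^{-z(1/x(s)-1)}$. These events are increasing in the other exponentials, so Harris's inequality applies to them and to their complements.

If $a=\min_i x_i(s)>0$, all the points go to $s$ with probability at least $\int_0^\infty e^{-z}e^{-zr(1/a-1)}dz\ge a/r$.

If $y=\max_i x_i(s)>0$, some point goes to $s$ with probability at most

$$\int_0^\infty e^{-z}\big(1-(1-e^{z-z/y})^r\big)dz\le\int_0^\infty\big(1-(1-e^{-z/y})^r\big)dz=yH_r.$$

The inequality holds because $(1-(1-v)^r)/v$ is nonincreasing on $(0,1]$. ∎

For a hierarchy of depth $d$, fix a probability vector $(\theta_1,\dots,\theta_d)$.

**Algorithm: The random-level GRA.**

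1. Choose one level $\ell$, common to all points, with probability $\theta_\ell$.
2. Apply the GRA to the vector of masses $x(T)$ at level $\ell$.
3. Using independent randomness, choose a player in the resulting group with probability proportional to $x$.

**Theorem 2.** *Let $r\ge2$ and $d\ge1$, and let $\alpha_\ell,\beta_\ell$ be positive reals.*

*(a) Every hierarchy of depth $d$ has a scheme with bundle ratio $\alpha_\ell$ throughout level $\ell$, for $\ell=1,\dots,d$, if and only if*

$$\sum_{\ell=1}^d\frac1{\alpha_\ell}\le\frac1r.$$

*(b) Every hierarchy of depth $d$ has a scheme with opening ratio $\beta_\ell$ throughout level $\ell$, for $\ell=1,\dots,d$, if and only if*

$$\sum_{\ell=1}^d(r-\beta_\ell)_+\le r-H_r.$$

*In both cases the random-level GRA suffices. With $\theta_\ell=1/d$ it attains both optimal uniform ratios, $rd$ and $r-(r-H_r)/d$.*

Any unbiased scheme has opening ratio $r$, by the union bound. Part (b) therefore says that all the levels together can save only what one level saves alone.

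### 2.1 Random subtrees

All our lower bounds use one construction. Fix integers $b_\ell\ge2$ and $K_\ell\ge2b_\ell$ for $\ell=1,\dots,d$. Take the tree in which each node of level $\ell-1$ has $K_\ell$ children.

The random subtree $X$ contains the root. Each of its nodes of level $\ell-1$ independently adds a uniformly random set of $b_\ell$ children. Let $x$ be the uniform distribution on the leaves of $X$, and put $\pi_\ell=b_\ell/K_\ell\le\frac12$. A node $T$ of level $\ell$ belongs to $X$ with probability

$$p(T)=\pi_1\cdots\pi_\ell,$$

and in that case $x(T)=1/(b_1\cdots b_\ell)$. We write $p(A)=\sum_{T\in A}p(T)$.

**Lemma 3.** *Let $S$ be a uniformly random $b$-subset of $[K]$, where $2\le b\le K/2$, and let $\pi=b/K$. Each $c\in[K]$ succeeds with probability $u_c$, independently of the others and of $S$. Let $u$ be the probability that a member of $S$ succeeds, and let $\mu=\pi\sum_cu_c$. Then*

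$$\text{(i)}\quad u\le1-e^{-\mu}+\frac1b+\frac{b^2}K,\qquad\qquad\text{(ii)}\quad u+\frac{u^2}6\le\mu+\frac{\pi^2}6\sum_cu_c^2.$$

The proof is in the Appendix. Let $A$ be a set of non-root nodes. Apply (i) at the root, where a child succeeds if the subtree grown from it meets $A$. The union bound gives $\mu\le p(A)$, so

$$P(X\text{ meets }A)\le1-e^{-p(A)}+\frac1{b_1}+\frac{b_1^2}{K_1}.\tag{1}$$

We also need, for $0<\tau\le1$, the function

$$G(\tau)=\max_{\mu\ge0}\,(1-e^{-\mu}-\tau\mu)=1-\tau+\tau\ln\tau=\int_0^1(v-\tau)_+\frac{dv}v.$$

If $\varphi$ is a polynomial with $\varphi(0)=\varphi'(0)=0$ and $q\in[0,1]$, then

$$\varphi(q)=\int_0^1\varphi''(\tau)(q-\tau)_+\,d\tau,\qquad\int_0^1\varphi''(\tau)G(\tau)\,d\tau=\int_0^1\varphi(v)\frac{dv}v.\tag{2}$$

### 2.2 Why only one level can be served

We now make the masses at different levels independent. Fix an integer $J$ and let every $K_\ell$ equal $K=2^{5J}$. Choose $m_1,\dots,m_d$ independently, with $m_\ell$ uniform on $\{\ell J+1,\dots,(\ell+1)J\}$. Put $m_0=0$ and $b_\ell=2^{m_\ell-m_{\ell-1}}$, and then draw $X$.

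A *marked node* of level $\ell\ge1$ is a pair $t=(T,m)$, where $T$ has level $\ell$ and $m$ is a possible value of $m_\ell$. It is *present* if $T\in X$ and $m_\ell=m$. This event has probability $p(t)=2^m/(JK^\ell)$ and implies $x(T)=2^{-m}$.

The next lemma says that present members of a small set are rarely nested, however the set is chosen.

**Lemma 4.** *Let $A$ be a set of marked nodes, let $\ell_1<\dots<\ell_h$ be levels, and let $k$ be an integer with $0\le k\le J-2$. The probability that some root-to-leaf path carries a present member of $A$ at each of these levels is at most*

$$\Big(2^{-k}+\Big(\frac{k+2}J\Big)^{h-1}\Big)\,p(A).$$

*Proof.* Condition on $m_1,\dots,m_d$. Define functions $f_i$ on level $\ell_i$ by

$$f_h(T)=\mathbf 1[(T,m_{\ell_h})\in A]\,2^{m_{\ell_h}},\qquad f_i(T)=\mathbf 1[(T,m_{\ell_i})\in A]\,\min\{2^{m_{\ell_i}},\bar f_{i+1}(T)\}.$$

Here $\bar f_{i+1}(T)$ is the average of $f_{i+1}$ over the descendants of $T$ at level $\ell_{i+1}$.

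The probability that $T$ begins a chain of present members of $A$ at levels $\ell_i,\dots,\ell_h$ is at most $f_i(T)/K^{\ell_i}$. This follows by downward induction on $i$. One term of the minimum accounts for $T\in X$, and the other is the union bound over the descendants.

Let $\Phi_i$ be the mean of $f_i(T)$ over a uniform node $T$ of level $\ell_i$ and over $m_1,\dots,m_d$. The probability in the lemma is at most $\Phi_1$. Let $A_i$ be the part of $A$ at level $\ell_i$, so that $\Phi_h=p(A_h)$.

For $i<h$, the cases with $\bar f_{i+1}(T)\le2^{m_{\ell_i}-k}$ contribute at most $2^{-k}p(A_i)$ to $\Phi_i$. For the other cases, note that every $f>0$ satisfies

$$\sum_{m:\ 2^m<2^kf}\min\{2^m,f\}\le(k+2)f.$$

Indeed, $k$ powers of two lie in $[f,2^kf)$, and the smaller powers sum to less than $2f$. The variable $m_{\ell_i}$ is uniform on $J$ values and independent of $\bar f_{i+1}$. Hence

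$$\Phi_i\le2^{-k}p(A_i)+\frac{k+2}J\,\Phi_{i+1}.$$

Iterating, with $(k+2)/J\le1$, proves the lemma. ∎

*Proof of Theorem 2.* The random-level GRA is unbiased whichever level is chosen. By Lemma 1 and the union bound, it has bundle ratio $r/\theta_\ell$ and opening ratio $\theta_\ell H_r+(1-\theta_\ell)r$ at level $\ell$. Choosing $\theta_\ell\ge r/\alpha_\ell$, or $\theta_\ell\ge(r-\beta_\ell)_+/(r-H_r)$, proves sufficiency.

For necessity, use the construction above and first fix a deterministic map $F$. For $t=(T,m)$ define

$$q(t)=P\big(F(x)\in T\mid t\text{ is present}\big).$$

On each level, $\sum_tp(t)q(t)\le1$. Fix $\tau\in(0,1)$ and let $A=\{t:q(t)>\tau\}$, so that $p(A)\le d/\tau$.

Let $N$ count the present members of $A$ whose groups contain $F(x)$. Then $N\le d$ and $EN=\sum_{t\in A}p(t)q(t)$. Apply (1) for each value of $(m_1,\dots,m_d)$, and average using the concavity of $1-e^{-\mu}$. This gives

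$$P(N\ge1)\le1-e^{-p(A)}+2^{1-J}.$$

For large $J$, Lemma 4 with $h=2$ and $k=\lceil\log J\rceil$ gives $P(N\ge2)=O(d^2p(A)\log J/J)$. Since $EN\le P(N\ge1)+dP(N\ge2)$, we obtain

$$\sum_tp(t)(q(t)-\tau)_+=EN-\tau p(A)\le G(\tau)+\delta_J/\tau.$$

Here $\delta_J$ depends only on $d$ and $J$, and tends to 0 as $J\to\infty$. The left side is also at most $d$.

Let $\varphi$ be as in (2) and convex on $[0,1]$. Integrate against $\varphi''$ and use dominated convergence. Uniformly in $F$,

$$\sum_tp(t)\varphi(q(t))\le\int_0^1\varphi(v)\frac{dv}v+o(1)\qquad(J\to\infty).\tag{3}$$

Now let $F$ be a scheme. For $t=(T,m)$ at level $\ell$, draw $x_1,\dots,x_r$ independently of each other and of $F$, each conditioned on $t$ being present. They all give $T$ mass $2^{-m}$. Note that $\sum_tp(t)2^{-m}=1$ on each level.

For (a), the guarantee gives $E\,q(t)^r\ge2^{-m}/\alpha_\ell$. Multiply by $p(t)$, sum over all $t$, and apply (3) with $\varphi(v)=v^r$. The result is $\sum_\ell1/\alpha_\ell\le1/r+o(1)$.

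For (b), a finite opening ratio at the leaves forces $F(x)$ into the support of $x$ almost surely. So $\sum_tp(t)q(t)=1$ on each level. The guarantee gives $E[1-(1-q(t))^r]\le\beta_\ell2^{-m}$. With the nonnegative convex function $\varphi(v)=rv-1+(1-v)^r$, it follows that

$$(r-\beta_\ell)_+\le E\sum_{t\text{ at level }\ell}p(t)\varphi(q(t)).$$

Sum over $\ell$ and apply (3), whose integral now equals $r-H_r$. Letting $J\to\infty$ completes both parts. ∎

## 3. Bundles and winner determination problems

### 3.1 The bundle ratio for $n$ players

The trees in Section 2.2 are very wide. For single players, [1] also bounds the bundle ratio in terms of their number, by $\min\{r,n-1\}$. Here is the counterpart for hierarchies of any depth.

**Theorem 5.** *Let $r\ge2$, $n\ge4$ and $\rho=\min\{r,n\}$. Every hierarchy on $n$ players has an unbiased scheme with bundle ratio $O(\rho\log(2n/\rho))$ at all nodes. For some hierarchy on $n$ players, any ratio valid at all nodes is $\Omega(\rho\log(2n/\rho))$.*

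For $0\le j\le\log n$, let class $j$ consist of the groups with $n/2^{j+1}<|T|\le n/2^j$. Its maximal groups $R_1,\dots,R_c$ are disjoint, and $c<2^{j+1}$. Let $R_0$ contain the remaining players, in any order.

For $i\ge1$, any two groups of the class inside $R_i$ intersect, so they are nested. Order $R_i$ so that each of them is a prefix. Put $r_j=\min\{r,2^{j+1}\}$. The algorithm uses the sampling step of [10].

**Algorithm: Rounding by size classes.**

1. Choose a class $j$ with probability proportional to $r_j$.
2. Draw a shared sequence of independent uniform pairs $(i,z)\in\{0,\dots,c\}\times(0,1]$.
3. A point $x$ accepts the first pair with $z\le x(R_i)$. It goes to the first player of $R_i$ at which its cumulative mass reaches $z$.

For the lower bound we use the subtrees of Section 2.1 with fixed $b_\ell$. The first lemma is proved in the Appendix.

**Lemma 6.** *Let $g\ge0$ be a function on the non-root nodes and let $a>0$. The probability that $X$ contains a path from the root with $g$-sum at least $a$ is at most $17a^{-2}\sum_Tp(T)g(T)^2$.*

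**Lemma 7.** *For a deterministic map $F$, let $q(T)=P(F(x)\in T\mid T\in X)$ and $\mathcal E_r=\sum_Tp(T)q(T)^r$, summed over the non-root nodes. There is an absolute constant $C$ such that the following hold for all $r\ge2$.*

*(a) $\mathcal E_r\le C(1/r+\pi_1)$.*

*(b) Let $b_\ell=b$ and $K_\ell=b^3$ for all $\ell$, and let $b\to\infty$ with $r$ and $d$ fixed. Then $\mathcal E_r\le1/r+C/r^2+o(1)$, uniformly in $F$. If $d=1$, then $\mathcal E_r\le1/r+o(1)$.*

*Proof.* We first show that $\mathcal E_2\le68$. Let $h(T)$ be the sum of $q$ over the non-root nodes on the path to $T$. The non-root nodes of $X$ that contain $F(x)$ form an initial segment of a path. Let $Z$ be the sum of $q$ over this segment, so that $EZ=\mathcal E_2$.

For $z\ge0$, let $g(T)$ be the length of $[h(T)-q(T),h(T)]\cap[z,z+34]$. Since $g\le q$,

$$\sum_Tp(T)g(T)^2\le\sum_Tp(T)q(T)g(T)=E\sum_{T\in X:\ F(x)\in T}g(T)\le34\,P(Z>z).$$

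Lemma 6 with $a=34$ gives $P(Z>z+34)\le\frac12P(Z>z)$. Hence $EZ\le68$.

Next we bound the weight of $A_\varepsilon=\{T:q(T)\ge1-\varepsilon\}$ for $\varepsilon\le1/40$. Let $V$ be a node of level $\ell-1$, and let $A'\subseteq A_\varepsilon$ be an antichain strictly below $V$. Put

$$\lambda=p(A')/p(V),\qquad u=P(X\text{ meets }A'\mid V\in X).$$

The events $\{T\in X,\ F(x)\in T\}$ for $T\in A'$ are disjoint, so $u\ge(1-\varepsilon)\lambda$. Apply Lemma 3(ii) at $V$, where $\mu\le\lambda$. It gives $u^2\le6(\mu-u)+\pi_\ell\mu\le(6\varepsilon+\pi_\ell)\lambda$. Therefore

$$\lambda\le\frac{6\varepsilon+\pi_\ell}{(1-\varepsilon)^2}\le\frac34.\tag{4}$$

Split $A_\varepsilon$ into generations according to the number of proper ancestors in $A_\varepsilon$. By (4), the first generation has weight $O(\varepsilon+\pi_1)$. Each later generation has at most $3/4$ of the weight of the one before. Thus $p(A_\varepsilon)=O(\varepsilon+\pi_1)$. In case (b), (4) also shows that the generations after the first have total weight $O((\varepsilon+b^{-2})^2)$.

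By (2),

$$\mathcal E_r=\int_0^1r(r-1)\tau^{r-2}\,Q(\tau)\,d\tau,\qquad Q(\tau)=\sum_Tp(T)(q(T)-\tau)_+.$$

Since $\int_0^1Q=\mathcal E_2/2\le34$, the range $\tau\le39/40$ contributes at most $34r^2(39/40)^{r-2}=O(r^{-2})$. For the remaining range we use

$$\int_0^1r(r-1)\tau^{r-2}(1-\tau)^i\,d\tau=1,\quad\frac2{r+1},\quad\frac6{(r+1)(r+2)}\qquad(i=1,2,3).$$

The bound $Q(1-\varepsilon)\le\varepsilon\,p(A_\varepsilon)=O(\varepsilon^2+\varepsilon\pi_1)$ now proves (a).

For (b), let $\tau=1-\varepsilon$ and let $A'$ be the first generation. It is an antichain, so by (1) its contribution to $Q(\tau)$ is at most

$$P(X\text{ meets }A')-\tau p(A')\le G(\tau)+2/b.$$

The later generations contribute $O(\varepsilon(\varepsilon+b^{-2})^2)$. Integrating and using (2) gives $1/r+O(r^{-2})+o(1)$. If $d=1$, every set of non-root nodes is an antichain. Then $Q(\tau)\le G(\tau)+2/b$ for all $\tau$, which gives $1/r+o(1)$. ∎

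*Proof of Theorem 5.* In the algorithm, the pairs acceptable to $x$ have total length 1. Those that lead to player $s$ have length $x(s)$. So the scheme is unbiased.

Let $T\subseteq R_i$ belong to class $j$, put $a=\min_kx_k(T)$, and suppose class $j$ is chosen. The pairs acceptable to at least one of $x_1,\dots,x_r$ have total length at most $\min\{r,c+1\}\le r_j$. If the first such pair is $(i,z)$ with $z\le a$, all the points accept it and enter $T$. This has probability at least $a/r_j$. The bundle ratio is therefore $\sum_jr_j=O(\rho\log(2n/\rho))$.

For the lower bound, let $r'=\min\{r,\lfloor n/2\rfloor\}$. Take all $b_\ell=2$, $K_1=2r'$, and $K_\ell=4$ for $\ell>1$. Let $d$ be largest with $2r'4^{d-1}\le n$. Attach any unused players to the root. They are never added to $X$ and do not affect Lemma 7.

Suppose a scheme has bundle ratio $\alpha$. Apply it to $r$ independent copies of $x$, each conditioned on $T\in X$. For $T$ at level $\ell$ this gives $E\,q(T)^r\ge1/(\alpha b_1\cdots b_\ell)$. Each level thus contributes at least $1/\alpha$ to $E\,\mathcal E_r$. By Lemma 7(a), $d/\alpha\le2C/r'$, which is the required bound. ∎

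### 3.2 Approximating the hierarchical WDP

An instance of the *hierarchical WDP* consists of a hierarchy of depth $d$, a set of items, and bids $(S_j,T_j,w_j)$. Here $S_j$ is a bundle of at most $r$ items, $T_j$ is a group, and $w_j\ge0$. Each item is given to one player, and bid $j$ earns $w_j$ if all of $S_j$ lands in $T_j$. The LP relaxation is

$$\text{maximize }\sum_jw_jz_j\quad\text{subject to}\quad x_i\in\Delta_n,\qquad0\le z_j\le x_i(T_j)\quad\forall j,\ i\in S_j.$$

**Theorem 8.** *Fix $r\ge2$ and $d\ge1$.*

*(a) The random-level GRA with $\theta_\ell=1/d$ gives a randomized $rd$-approximation. The supremum of the integrality gap of the LP is $rd$.*

*(b) Assume the UGC, and let $C$ be the constant of Lemma 7. It is NP-hard to approximate the problem within any constant smaller than*

$$\max\Big\{r,\ \frac{rd}{1+C/r}\Big\}.$$

For $d=1$, the GRA is thus an optimal algorithm under the UGC once a player may place several additive bids.

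To prove (b) we use the *basic SDP* of a weighted constraint satisfaction problem over the alphabet $[n]$. A solution has a unit vector $v_0$ and a vector $v_{i,s}$ for each variable $i$ and value $s$. For each constraint, it also has a random assignment $Y$ to that constraint's variables such that

$$\langle v_{i,s},v_0\rangle=P(Y_i=s),\qquad\langle v_{i,s},v_{i',s'}\rangle=P(Y_i=s,\ Y_{i'}=s')$$

for all variables $i,i'$ of the constraint and all $s,s'$. Its value is the weighted sum of the probabilities that these assignments satisfy their constraints.

**Theorem 9** (Raghavendra [14])**.** *Fix a finite alphabet and a finite family of predicates. Suppose some instance of total weight 1 has basic SDP value at least $c$ and optimum at most $c'$. Under the UGC, for every $\eta>0$ it is NP-hard to distinguish instances over the same predicates with optimum at least $c-\eta$ from those with optimum at most $c'+\eta$.*

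*Proof of Theorem 8.* The approximation ratio follows from Theorem 2 and linearity of expectation.

For the gap, create one item for each possible vector $x$ of Section 2.2. For each marked node $t=(T,m)$, consider $r$ independent items conditioned on $t$ being present. Make each outcome a bid for $T$, with value $p(t)$ times the probability of that outcome. Giving each item its own vector has LP value $d$. An allocation $F$ has value $\sum_tp(t)q(t)^r$, which is at most $1/r+o(1)$ by (3). This proves (a).

For (b), build the same kind of instance from the subtrees in Lemma 7(b), with nodes in place of marked nodes. An allocation has value $\mathcal E_r$.

Delete each bid for $T$ in which two of the $r$ subtrees share a node off the path to $T$. For this to happen, they must choose a common off-path child of a node on that path. This has probability $O(r^2db^2/b^3)=o(1)$. The deletion cannot raise the optimum. We show that the SDP value of the remaining instance is at least $(1-o(1))d$.

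Fix an item $x$ with subtree $X$. For a non-root node $T\in X$ with parent $V$, let $\psi_{x,T}$ be the function $\mathbf 1_T-\mathbf 1_V/b$, normalized in $L^2(x)$.

For each internal $V\in X$, consider the functions supported on $V$ that have mean zero and are constant on its children. These spaces have dimension $b-1$, and they decompose the mean-zero part of $L^2(x)$ orthogonally. In each one, the $b$ vectors $\psi_{x,T}$ form a regular simplex centered at the origin. Hence

$$\sum_T\langle f,\psi_{x,T}\rangle^2=\frac b{b-1}\operatorname{Var}_x(f).$$

Take orthonormal vectors $v_0$ and $e_T$, common to all items, and define

$$U_xf=(E_xf)\,v_0+\sqrt{1-1/b}\,\sum_T\langle f,\psi_{x,T}\rangle\,e_T,$$

where the sum is over the non-root nodes of $X$. This map is an isometry on $L^2(x)$. Set $v_{x,s}=U_x\mathbf 1_{\{s\}}$.

Now take a remaining bid, with path $T_1,\dots,T_\ell=T$ below the root. For two of its items $x$ and $y$,

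$$\langle U_xf,U_yg\rangle=E_xf\,E_yg+\Big(1-\frac1b\Big)\sum_{j=1}^\ell\langle f,\psi_{x,T_j}\rangle\langle g,\psi_{y,T_j}\rangle.\tag{5}$$

Let $D(s)$ count the groups $T_j$ that contain $s$. Under every item of the bid, $P(D\ge j)=b^{-j}$ for $0\le j\le\ell$. The functions $1,\psi_{x,T_1},\dots,\psi_{x,T_\ell}$ form an orthonormal basis of the functions of $D$, and this basis is the same for all these items.

Define the random assignment for the bid as follows. With probability $1/b$, let each item draw a player independently from its own vector. Otherwise, draw one common value of $D$, and let the items draw independently conditioned on that value.

The marginals are correct in both cases, so the constraints involving one item follow from the isometry. Expanding conditional expectations in the basis above shows that $E[f(Y_x)g(Y_y)]$ equals (5). The SDP solution is therefore feasible.

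It satisfies the bid with probability at least $(1-1/b)b^{-\ell}$. The remaining bids of level $\ell$ have total value $(1-o(1))b^\ell$. So the SDP value is at least $(1-o(1))d$.

Normalize the values, fix a large $b$, and apply Lemma 7(b) and Theorem 9. This gives hardness for every constant below $rd/(1+C/r)$, and below $r$ when $d=1$. The latter extends to every depth by subdividing the edges of the tree. ∎

## 4. The opening ratio for $n$ players

Theorem 2 makes the opening ratio linear in $r$ on very wide trees. When $r$ is comparable to the number of players, a much smaller ratio is possible, although not a polylogarithmic one.

**Theorem 10.** *For $r\ge2$, every hierarchy on $n$ players has a scheme, possibly biased, with opening ratio $2^{O(\sqrt{\log n})}\log r$ at all nodes. If $n$ is large and $r\ge2^{\sqrt{\log n}}$, then for some hierarchy on $n$ players any ratio valid at all nodes is $2^{\Omega(\sqrt{\log n})}$.*

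The group Steiner rounding of [7] loses only a polylogarithmic factor when $r=n$, but it is told the numbers $\max_ix_i(T)$ in advance. A scheme has to serve all choices of the points together. Ours runs independent percolations for every coarse pattern of masses along a path.

Let $L=\lceil\sqrt{\log(2n)}\rceil$ and $M=2^L$, so that $M^L\ge2n$. For $1\le j\le L$, let *layer $j$* consist of the groups with $n/M^j<|T|\le n/M^{j-1}$. Partition each layer into chains under inclusion, one starting at each minimal group of the layer. A group $T$ of the layer contains fewer than $M$ minimal groups. So fewer than $M$ chains of its layer have a member inside $T$.

Let $T_j(s)$ be the smallest group of layer $j$ containing player $s$, if one exists. Call the chain containing $T_j(s)$ *the chain of $s$* in that layer. If two players have the same chain in layer $j$, every group of an earlier layer contains both or neither. They therefore have the same chains in all earlier layers. We call these the *ancestors* of their common chain.

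A *profile* is a sequence of integers $0=m_0\le m_1\le\dots\le m_L\le L$. There are at most $4^L$ profiles. If $x(s)\ge1/(2n)$, the *$x$-profile* of $s$ is defined by

$$M^{-m_j}\le x(T_j(s))<M^{1-m_j},$$

with $m_j=m_{j-1}$ when $T_j(s)$ does not exist.

**Algorithm: Rounding by profiles.**

1. For each profile, run $N=\lceil4LM4^L\ln r\rceil$ independent trials, shared by all points.
2. In a trial, each chain of layer $j$ tosses an independent coin with success probability $M^{m_i-m_j}$. Here $i$ is the layer of its nearest ancestor, or 0 if it has none. A chain is *open* if it and all its ancestors succeed. A player is *reached* if all its chains are open.
3. Send $x$ to the first player $s$ with $x(s)\ge1/(2n)$ that is reached in a trial of its own $x$-profile. If there is none, sample from $x$ using independent randomness.

*Proof of Theorem 10.* In a trial, a chain of layer $j$ is open with probability $M^{-m_j}$.

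Fix $x$. The players with $x(s)\ge1/(2n)$ have total mass at least $1/2$. So for some profile, the set $B$ of players with that $x$-profile has mass $w\ge4^{-L}/2$. In one trial of this profile, let

$$W=M^{m_L}\sum_{s\in B}x(s)\,\mathbf 1[s\text{ is reached}].$$

Then $EW=w$. Suppose the last common chain of $s,s'\in B$ lies in layer $j$, with $j=0$ if there is none. Both are then reached with probability $M^{m_j-2m_L}$.

The players of $B$ that share a given chain in layer $j$ all lie in the largest of their groups $T_j(s)$. Their total mass is thus less than $M^{1-m_j}$. It follows that $EW^2\le w(w+LM)\le2LMw$, and

$$P(W>0)\ge\frac{(EW)^2}{EW^2}\ge\frac1{4LM4^L}.$$

So $x$ needs the fallback in step 3 with probability at most $1/r$.

Now let $T$ lie in layer $j$ and put $y=\max_ix_i(T)$. The probability that some point enters $T$ by the fallback is at most $\sum_ix_i(T)/r\le y$. If a point enters $T$ otherwise, then one of the fewer than $M$ layer-$j$ chains with a member inside $T$ is open in a trial with $M^{-m_j}\le y$. By the union bound, the opening ratio is at most

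$$1+4^LNM=2^{O(\sqrt{\log n})}\log r.$$

For the lower bound, use Section 2.2 with $J=2(d+2)$. The tree has $2^{10d(d+2)}$ leaves. Take the largest $d$ for which this is at most $n$, and attach the unused players to the root. Then $d=\Theta(\sqrt{\log n})$ and $r\ge2^d$.

Let $F$ have opening ratio $\beta$. As in the proof of Theorem 2(b), $F(x)$ lies in $X$ almost surely, and $E\sum_tp(t)(1-(1-q(t))^r)\le d\beta$. Since $1-(1-q)^r\ge\frac12\min\{1,rq\}$, the set $A=\{t:q(t)\ge1/r\}$ satisfies

$$E\,p(A)\le2d\beta,\qquad E\sum_{t\notin A}p(t)q(t)\le\frac{2d\beta}r.$$

The second bound controls the probability that the path to $F(x)$ carries a present marked node outside $A$. For each fixed $F$, Lemma 4 with $h=k=d$ bounds the probability of the opposite event by $3\cdot2^{-d}p(A)$. Hence

$$1\le2d\beta\Big(\frac1r+\frac3{2^d}\Big)\le\frac{8d\beta}{2^d}.$$

Thus $\beta\ge2^d/(8d)=2^{\Omega(\sqrt{\log n})}$. ∎

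## 5. Concluding Remarks

On wide hierarchies, the correlation provided by the geometric rounding can be divided among the levels, but no scheme increases its total. With $n$ players the two guarantees behave differently. Bundles lose only a logarithmic factor, while the opening ratio for $r=n$ points is $2^{\Theta(\sqrt{\log n})}$.

We leave two questions open. For small $r$ and $d\ge2$, Theorem 8 determines the approximation threshold only up to a constant factor. Our SDP solution needs the items of a bid to have equal masses along their common path, whereas the exact LP gap comes from making those masses independent. An SDP algorithm might therefore beat $2d$ when $r=2$. We also have not determined whether an unbiased scheme attains the upper bound of Theorem 10.

## APPENDIX

### Proof of Lemma 3

(i) Sample $b$ elements with replacement. They are distinct except with probability at most $b^2/K$, and when distinct they form a uniform $b$-subset. Therefore

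$$1-u=E\prod_{c\in S}(1-u_c)\ge\Big(1-\frac\mu b\Big)^b-\frac{b^2}K.$$

For $0\le\mu\le b$ we have the standard estimate $e^{-\mu}-(1-\mu/b)^b\le\mu^2e^{-\mu}/b\le1/b$. This proves (i).

(ii) We may assume $u>0$. Let $N$ count the successes in $S$, so that $\mu-u=E(N-1)_+$. Multiply every $u_c$ by $u/\mu\le1$. The new count $N'$ has mean $u$ and is stochastically at most $N$.

A given pair lies in $S$ with probability at least $\pi^2/2$. Conditioned on that, a given third element lies in $S$ with probability at most $\pi$. Hence

$$E\binom{N'}2\ge\frac14\Big(u^2-\pi^2\sum_cu_c^2\Big),\qquad E\binom{N'}3\le\frac u3\,E\binom{N'}2.$$

Bonferroni's inequality gives $(N'-1)_+\ge\binom{N'}2-\binom{N'}3$. So

$$\mu-u\ge\frac23\,E\binom{N'}2\ge\frac16\Big(u^2-\pi^2\sum_cu_c^2\Big).\qquad∎$$

### Proof of Lemma 6

Let $u$ be the probability in the lemma, and put $\chi(u)=(u+u^2/6)/17$. We prove by induction on the depth that

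$$\sum_Tp(T)g(T)^2\ge a^2\chi(u).$$

At depth 0 we have $u=0$ and there is nothing to prove.

For a child $c$ of the root, condition on $c\in X$. Let $u_c$ be the probability that $X$ contains a downward path starting with $c$ whose $g$-sum is at least $a$. Let $\sigma_c$ be the expected sum of $g^2$ over $c$ and its descendants in $X$.

If $g(c)<a$, the induction hypothesis gives

$$\sigma_c\ge g(c)^2+(a-g(c))^2\chi(u_c)\ge a^2\frac{\chi(u_c)}{1+\chi(u_c)}.$$

If $g(c)\ge a$, the final bound holds because $\sigma_c\ge a^2$.

For $v\in[0,1]$ we have $\chi(v)^2\le\frac{49}{36\cdot289}v^2\le\frac{v^2}{204}$, so

$$\frac{\chi(v)}{1+\chi(v)}\ge\chi(v)-\chi(v)^2\ge\frac1{17}\Big(v+\frac{v^2}{12}\Big).$$

Using $\pi_1\le1/2$ and then Lemma 3(ii), we conclude that

$$\sum_Tp(T)g(T)^2=\pi_1\sum_c\sigma_c\ge\frac{a^2}{17}\Big(\pi_1\sum_cu_c+\frac{\pi_1^2}6\sum_cu_c^2\Big)\ge a^2\chi(u).$$

Since $\chi(u)\ge u/17$, the lemma follows. ∎
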